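\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hProb}{\widehat{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
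\newcommand{\hR}{\widehat{R}}
\DeclareMathOperator{\clip}{clip}

\title{\bf A Short Proof of the Convergence Rates for Latent Space Distribution Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent Space Distribution Matching (LSDM), due to Chong and Feng, learns a conditional generator by fitting an autoencoder to all available responses and then matching joint distributions on the paired data. We give a short proof of its non-asymptotic 1-Wasserstein error bound, with the same exponents and logarithmic factors, for every smoothness level and both training variants. The proof rests on two lemmas. The first controls all sampling errors by counting sets on dyadic grids. The second supplies all approximating networks by reading binary digits. No entropy integral or approximation theorem for low-dimensional sets is used, and the realizability assumption of the original analysis is not needed. One network size is misprinted in the original statement; we use the size from the original proof and show that the correction is necessary.
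\end{abstract}

\section{Introduction}

In many conditional generation problems, responses $Y$ are plentiful while pairs $(X,Y)$ are scarce. A common strategy is to learn a low-dimensional code for $Y$ from all responses, and to use the pairs only to learn the law of that code given $X$. \citet{CF} formalized this strategy as Latent Space Distribution Matching (LSDM).

Their main result bounds the 1-Wasserstein distance between the generated and true joint distributions. It consists of a reconstruction bound (their Theorem~5.1) and a distribution matching bound (their Theorem~5.2), which are added in their Corollary~2. This paper gives a simpler proof of all three. We first review the work on which the two proofs draw.

\subsection{Related Work}

The only earlier proof that we know is that of \citet{CF}. It is in the tradition of error analyses for adversarial generators \citep{Huang,Song} and Wasserstein autoencoders \citep{CB}. A H\"older encoder and decoder are assumed to reconstruct $Y$ exactly. Each is approximated through a theorem of \citet{CB} for sets of given Minkowski dimension, and the errors are propagated through the composition. The same theorem is applied again to the latent generator. Sampling errors are handled by two entropy integral calculations, which use covering numbers of network classes and the Kolmogorov--Tikhomirov bound for Lipschitz functions. In a related direction, \citet{PMK} obtain minimax rates for unrestricted conditional generators, under a different loss.

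The devices in our proof are known. Dyadic bounds for empirical Wasserstein distances go back to \citet{Dudley}; see also \citet{WB}. \citet{NWR} proved a uniform bound of the same shape as our Lemma~\ref{lem:uniform} for linear projections. Reading digits with a network is the bit extraction technique of \citet{BMM}. Packing a vector into one number, looking up values from that number, and unpacking it is the coding scheme of \citet{PYLS}, who also pass from step units to ReLU units. \citet{VYS} use such an encoding with depth linear in the number of digits. Multiplication digit by digit is taken from \citet{LS}. Approximation through local Taylor polynomials is standard, and sharper results than our Lemma~\ref{lem:digits}(b) are available \citep{Yarotsky,KL,Nagler}.

\subsection{Contributions}

We simplify the analysis of LSDM in three ways.
(1) The true autoencoder need not be approximated. The network classes already contain a pair of logarithmic size that copies the digits of $Y$ into one number and back. Comparing with this pair removes the Minkowski dimension, the composition error and the realizability assumption from the argument.
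(2) One lemma controls the sampling errors of the reconstruction loss, the encoder and the latent generator. A telescoping sum and a count of finite sets replace both entropy calculations.
(3) One inequality handles the matching step for both variants of LSDM.

We retain from \citet{CF} the risk decomposition and the idea of splitting on the event that the reconstruction error is small. The proof imports only Kantorovich--Rubinstein duality, the Vapnik--Chervonenkis inequality, and the pseudo-dimension bound for ReLU networks combined with Sauer's lemma. Every approximating network is constructed here.

Section~\ref{sec:framework} recalls the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} concludes. Appendix~\ref{app:discussion} examines two points in the original statement. Appendix~\ref{app:proofs} contains the complete proof, and Appendix~\ref{app:support} states the imported results.

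\subsection{Notations}

The law of a random vector $U$ is $\Prob_U$, and its empirical law on the sample is $\hProb_U$. Fitted networks are held fixed in all population quantities. We write $\sigma(z)=\max\{z,0\}$ and $\clip(z)=\sigma(z)-\sigma(z-1)$. Constants in $\lesssim$ and $O(\cdot)$ depend only on the dimensions and the fixed parameters, and never on the sample sizes. Estimators are assumed measurable. All suprema run over Borel-parametrized families, so they are measurable after completion.

\section{Semi-supervised Generative Learning}\label{sec:framework}

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\R^p\times\R^q$ and $N$ further independent copies of $Y$. Put $M=n+N$. The noise $\eta\in\R^d$ is independent of $X$, and $(X_i,\eta_i)$, $i\le n$, are independent copies of $(X,\eta)$. The aim is to find a decoder $D:\R^m\to\R^q$ and a latent generator $H:\R^{p+d}\to\R^m$ for which $(X,D\circ H(X,\eta))$ has nearly the law of $(X,Y)$.

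Error is measured by $W_1(\mu,\nu)$, the infimum of $\E\|A-B\|_2$ over all couplings of $A\sim\mu$ and $B\sim\nu$. Directly from this definition, for any jointly defined $A,B$ and any $K$-Lipschitz map $\phi$,
\begin{equation}\label{eq:basic}
W_1(\Prob_A,\Prob_B)\le \E\|A-B\|_2,
\qquad
W_1(\Prob_{\phi(A)},\Prob_{\phi(B)})\le K\,W_1(\Prob_A,\Prob_B).
\end{equation}

LSDM uses network classes $\cD,\cE,\cH$, specified below, and proceeds in two steps.

\paragraph{Step 1.} Choose $(\hD,\hE)\in\cD\times\cE$ to minimize $\hL$, the empirical version of the reconstruction error $\cL$:
\[
\hL(D,E)=\frac1M\sum_{i=1}^M\|Y_i-D\circ E(Y_i)\|_2,
\qquad
\cL(D,E)=\E\|Y-D\circ E(Y)\|_2.
\]

\paragraph{Step 2.} For a map $T$ on $\R^m$, let
\[
R_T(H)=W_1\bigl(\Prob_{X,\,T\circ H(X,\eta)},\ \Prob_{X,\,T\circ\hE(Y)}\bigr),
\]
and let $\hR_T(H)$ be the same distance between the empirical laws on the $n$ pairs. Choose $\hH\in\cH$ to minimize $\hR_T$. The composite variant (cLSDM) takes $T=\hD$, and the direct variant (dLSDM) takes $T$ to be the identity. For both, the distribution matching error is $R_{\hD}(\hH)$.

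\section{Theoretical Analysis}\label{sec:theory}

\begin{definition}[ReLU Networks]
A network of depth $L$ and widths $N_0,\dots,N_L$ is a composition of affine maps $\R^{N_{i-1}}\to\R^{N_i}$, $i\le L$, with $\sigma$ applied coordinatewise between consecutive maps. Its size is $\sum_i(N_iN_{i-1}+N_i)$. Given a constant $\alpha$, let $\cN_n(a,k,\theta)$ be the class of networks $\R^a\to[-1,1]^k$ with
\[
\text{depth}\le\alpha\log n,\qquad \text{size}\le\alpha\, n^{\theta/(2+\theta)}\log n.
\]
\end{definition}

\begin{definition}[H\"older Maps]
Let $\ell=\lceil\beta\rceil-1$. A map on a cube is $(\beta,C)$-H\"older if the partial derivatives of its coordinates up to order $\ell$ are bounded by $C$, and those of order $\ell$ are H\"older continuous with exponent $\beta-\ell$ and constant $C$.
\end{definition}

Fix positive numbers $\beta_d,\beta_e,\beta_h,s$, and put
\[
\theta_d=\frac m{\beta_d},\qquad
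\theta_e=\frac{s}{\beta_e\min\{\beta_d,1\}},\qquad
\theta_h=\frac{p+d}{\beta_h}.
\]
The classes used in the proofs of \citet{CF} are
\[
\cD=\cN_M(m,q,\theta_d),\qquad \cE=\cN_M(q,m,\theta_e),\qquad \cH=\cN_n(p+d,m,\theta_h).
\]
Their rates are expressed through
\[
\rho_n(\theta)=n^{-1/(2+\theta)}\log^2n,\qquad
\kappa=\max\{\theta_d,\theta_e\},\qquad
\gamma=\max\{\kappa,\ \theta_h,\ p+m-2\}.
\]

\begin{assumption}[Boundedness]\label{ass:bounded}
The vectors $X$, $Y$ and $\eta$ take values in unit cubes.
\end{assumption}

The condition on $\eta$ is implicit in Assumption~5.3 of \citet{CF}, which evaluates a function on $[0,1]^{p+d}$ at $(X,\eta)$. Gaussian noise satisfies it after the normal distribution function is applied to each coordinate.

\subsection{Sampling and approximation}

We measure the complexity of a class by counting the outcomes of threshold comparisons.

\begin{definition}[Pattern Exponent]
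A class $\cF$ of maps into $\R^k$ has pattern exponent $V\ge1$ if, for each coordinate $l$, each $r\ge2$, and all inputs $u_1,\dots,u_r$ and reals $t_1,\dots,t_r$, the vector $(\one\{F_l(u_i)>t_i\})_{i\le r}$ takes at most $r^V$ values as $F$ ranges over $\cF$.
\end{definition}

\begin{lemma}[Uniform Wasserstein Bound]\label{lem:uniform}
Let $k\ge2$, and let $\cF$ be a class of maps into $[-1,1]^k$ with pattern exponent $V$. For a sample of $n\ge2$ independent copies of any random input $U$,
\[
\E\sup_{F\in\cF}W_1\bigl(\hProb_{F(U)},\Prob_{F(U)}\bigr)\lesssim n^{-1/k}\log n+\sqrt{\frac{V\log n}{n}}.
\]
The constant depends only on $k$.
\end{lemma}

\begin{lemma}[Digit Networks]\label{lem:digits}
Let $U$ be any random vector in $[0,1]^a$, and let $b\ge1$ be an integer.
\begin{enumerate}
\item[(a)] There are ReLU networks $E:\R^a\to[0,1]$ and $D:\R\to[0,1]^a$, of depth and size $O(b)$, with $\E\|U-D\circ E(U)\|_2\lesssim2^{-b}$.
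\item[(b)] For every $(\beta,C)$-H\"older map $f:[0,1]^a\to[0,1]^m$, there is a ReLU network $H:\R^a\to[0,1]^m$, of depth $O(b)$ and size $O(2^{ab})$, with $\E\|H(U)-f(U)\|_2\lesssim2^{-b\beta}$.
\end{enumerate}
The constants depend only on $a,m,\beta,C$.
\end{lemma}

\subsection{Reconstruction error analysis}

\begin{theorem}[Reconstruction Error]\label{thm:recon}
Under Assumption~\ref{ass:bounded}, for every sufficiently large constant $\alpha$ and every latent dimension $m\ge1$,
\[
\E\,\cL(\hD,\hE)\lesssim (n+N)^{-1/(2+\kappa)}\log^2(n+N).
\]
\end{theorem}

This is the conclusion of Theorem~5.1 of \citet{CF}. They also assume that $Y$ is reconstructed exactly by maps of smoothness $\beta_d$ and $\beta_e$, and that $m\ge d_{\mathcal Y}$ and $s>d_{\mathcal Y}$, where $d_{\mathcal Y}$ is the Minkowski dimension of the support of $Y$. Here $\beta_d,\beta_e,s$ only set the network sizes.

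\subsection{Distribution matching error analysis}

\begin{assumption}[Smoothness of the Fitted Pair]\label{ass:smooth}
There are constants $\delta,C>0$ and $K\ge1$ such that, whenever $\cL(\hD,\hE)<\delta$, the decoder $\hD$ is $K$-Lipschitz and
\[
\Prob_{X,H^*(X,\eta)}=\Prob_{X,\hE(Y)}
\]
for some $(\beta_h,C)$-H\"older map $H^*:[0,1]^{p+d}\to[0,1]^m$, which may depend on $\hE$.
\end{assumption}

This is weaker than Assumption~5.3 of \citet{CF}, which concerns every pair in $\cD\times\cE$ with error below $\delta$ and also requires a Lipschitz encoder.

\begin{theorem}[Distribution Matching Error]\label{thm:match}
Suppose that Assumptions~\ref{ass:bounded} and~\ref{ass:smooth} hold and that $N\lesssim n$. For every sufficiently large constant $\alpha$, both cLSDM and dLSDM satisfy
\[
\E\,W_1\bigl(\Prob_{X,\hD\circ\hH(X,\eta)},\ \Prob_{X,\hD\circ\hE(Y)}\bigr)\lesssim n^{-1/(2+\gamma)}\log^2n.
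\]
\end{theorem}

\begin{corollary}[Consistency of LSDM]\label{cor:main}
Under the conditions of Theorem~\ref{thm:match}, both variants satisfy
\[
\E\,W_1\bigl(\Prob_{X,\hD\circ\hH(X,\eta)},\ \Prob_{X,Y}\bigr)
\lesssim (n+N)^{-1/(2+\kappa)}\log^2(n+N)+n^{-1/(2+\gamma)}\log^2n.
\]
\end{corollary}

These are the conclusions of Theorem~5.2 and Corollary~2 of \citet{CF}, who take $N\asymp n$.

\begin{remark}[Size of the latent generator]
The statement of their Theorem~5.2 prints the size exponent of $\cH$ as $m/(2\beta_h+m)$. Its proof uses $(p+d)/(2\beta_h+p+d)$, as we do. Appendix~\ref{app:discussion} shows that the printed exponent does not suffice.
\end{remark}

\begin{remark}[Approximate minimizers]
If each objective is minimized only to within $\varepsilon$, the same proofs give the same bounds with an added term $O(\varepsilon)$.
\end{remark}

\section{Discussions}\label{sec:discussion}

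The proof shows where each exponent comes from. The term $p+m-2$ reflects the number of grid cells in the joint space of predictors and codes. The term $\theta_h$ balances approximation and estimation of the latent generator. The term $\kappa$ records only the size of the autoencoder. In particular, the reconstruction bound holds for every bounded response, even with $m=1$, so by itself it says nothing about intrinsic dimension.

The geometry of the response enters through Assumption~\ref{ass:smooth}, which asks that the fitted decoder be regular as well as accurate. The digit decoder is far from regular, but it serves only as a competitor in Step~1. It is available because the classes of \citet{CF} place no bound on the weights. Deriving Assumption~\ref{ass:smooth} for a regularized training procedure is a separate problem, which neither proof addresses.

\appendix

\section{Additional Discussions}\label{app:discussion}

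This appendix explains two differences between Theorem~\ref{thm:match} and the original statement. The proofs in Appendix~\ref{app:proofs} do not depend on it.

\paragraph{Why smoothness is assumed only for the fitted pair.}
For large $M$, the pair $(D_0,E_0)$ of Appendix~\ref{app:recon} has error below $\delta$, and its decoder can be taken nonconstant. For $0<c<1$, the pair $(D_0(\cdot/c),\,cE_0)$ lies in the same classes and has the same error. The Lipschitz constant of its decoder tends to infinity as $c\to0$. Hence no $K$ serves for all accurate pairs. Read literally, Assumption~5.3 of \citet{CF} fails for large $M$, and their Theorem~5.2 is vacuously true. Their proof applies the assumption only to $(\hD,\hE)$, and this substantive version is the one proved here. The next example shows that it can be satisfied.

\paragraph{Why the printed size must be corrected.}
Take $p=q=s=2$ and $m=d=\beta_d=\beta_e=\beta_h=1$. The claimed rate is then $n^{-1/5}\log^2n$, and the printed size of $\cH$ is $\alpha n^{1/3}\log n$. Let $X$ be uniform on $[0,1]^2$ and $Y=(g(X),0)$, where $g:[0,1]^2\to[0,1]$ is 1-Lipschitz. The pair $\hE(y)=\clip(y_1)$, $\hD(z)=(\clip(z),0)$ has zero loss and satisfies Assumption~\ref{ass:smooth} with $H^*(x,\eta)=g(x)$. Testing against the $\sqrt2$-Lipschitz function $|y_1-g(x)|$ gives
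\[
\sqrt2\,R_{\hD}(\hH)\ \ge\ \inf_{H\in\cH,\ v\in[0,1]}\bigl\|\clip H(\cdot,v)-g\bigr\|_{L^1}.
\]
With the printed size, Lemma~\ref{lem:patterns} shows that the functions $\clip H(\cdot,v)$ have pattern exponent $V\lesssim n^{1/3}\log^3n$, and hence pseudo-dimension $O(V\log V)$. By \citet{MR}, for any class on $[0,1]^2$ of pseudo-dimension at most $r$, some such $g$ lies at $L^1$ distance $\gtrsim r^{-1/2}$ from the class. The worst-case error is therefore $\gtrsim n^{-1/6}\log^{-2}n$. So the claimed rate cannot hold at the printed size with a constant depending only on the model parameters.

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:uniform}}

For $j\ge0$, let $\Gamma_j=2^{-j}\mathbb Z\cap[-1,1]$, and let $\pi_j$ round each coordinate up to $\Gamma_j$. Put $\pi_{-1}=0$ and $J=\lfloor k^{-1}\log_2n\rfloor$. For a 1-Lipschitz function $f$ on $[-1,1]^k$, write
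\[
f=f(0)+\sum_{j=0}^J(f\circ\pi_j-f\circ\pi_{j-1})+(f-f\circ\pi_J).
\]
The last term is bounded in absolute value by $\sqrt k\,2^{-J}$. The $j$th summand is bounded by $\sqrt k\,2^{-j}$ and is a function of $\pi_j$. For probability laws $\mu,\nu$ on a finite set, $|\int g\,d(\mu-\nu)|\le2\|g\|_\infty\max_B|\mu(B)-\nu(B)|$. Duality (Lemma~\ref{lem:KR}) therefore gives
\begin{equation}\label{eq:dyadic}
\sup_{F\in\cF}W_1\bigl(\hProb_{F(U)},\Prob_{F(U)}\bigr)
\le2\sqrt k\,\Bigl(2^{-J}+\sum_{j=0}^J2^{-j}\sup_{A\in\cA_j}\bigl|\hProb_U(A)-\Prob_U(A)\bigr|\Bigr),
\end{equation}
where $\cA_j$ consists of the sets $\{u:\pi_j(F(u))\in B\}$ with $F\in\cF$ and $B\subseteq\Gamma_j^k$.

We count the subsets that $\cA_j$ cuts out of $n$ given inputs. The values of $\pi_j\circ F$ at these inputs are determined by comparing each coordinate of $F$ with each point of $\Gamma_j$. This leaves at most $(n|\Gamma_j|)^{kV}$ possibilities. There are $2^{|\Gamma_j|^k}$ choices of $B$. Since $|\Gamma_j|\le3\cdot2^j\le3n$, Lemma~\ref{lem:VC} yields
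\[
\E\sup_{A\in\cA_j}\bigl|\hProb_U(A)-\Prob_U(A)\bigr|\lesssim\sqrt{\frac{2^{jk}}n}+\sqrt{\frac{V\log n}n}.
\]
Substitute this into \eqref{eq:dyadic}. We have $2^{-J}\le2n^{-1/k}$, and $2^{-j}\sqrt{2^{jk}/n}\le n^{-1/k}$ for $j\le J$ because $k\ge2$. Summing over $j$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:digits}}

It suffices to obtain the error bounds at every point of the cube with networks that may also use step units $\one\{z\ge0\}$. Indeed, replace each step unit by $\sigma(\lambda z+1)-\sigma(\lambda z)$, which at most doubles the widths. At any fixed $z$ the two agree for all large $\lambda$. By induction over layers, at any fixed input the new network, or composition of networks, agrees with the old one for all large $\lambda$. Apply $\clip$ to the outputs, at the cost of one layer and a constant factor in size. Bounded convergence then gives the bounds in expectation for a large enough $\lambda$.

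Starting from $u\in[0,1]$, repeat the operation
\[
\xi=\one\{u\ge1/2\},\qquad u\leftarrow2u-\xi.
\]
The variable stays in $[0,1]$, so the first $b$ digits $\xi_1,\dots,\xi_b$ satisfy $|u-\sum_{j\le b}2^{-j}\xi_j|\le2^{-b}$ for the initial $u$. If $u<1$ has a terminating binary expansion, these are its digits. A layer of bounded width can perform the operation, add a fixed multiple of $\xi$ to another variable, and carry a bounded number of variables forward through $z=\sigma(z)-\sigma(-z)$.

\emph{(a)} The encoder $E$ reads $b$ digits of each coordinate and writes them consecutively as the $ab$ digits of one number. The decoder $D$ reads those digits and returns each to its original position. Both have bounded width, depth $O(b)$ and outputs in $[0,1]$, and $\|u-D\circ E(u)\|_\infty\le2^{-b}$.

\emph{(b)} Treating coordinates in parallel, we may take $m=1$. Let $E,D$ be the step networks just built. For each of the $2^{ab}$ codes $z$, write the Taylor polynomial of $f$ about $D(z)$ as $\sum_{|\nu|<\beta}c_\nu(z)u^\nu$. The coefficients are bounded by a constant $C'$, and Taylor's theorem gives
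\[
\Bigl|f(u)-\sum_{|\nu|<\beta}c_\nu(E(u))\,u^\nu\Bigr|\lesssim2^{-b\beta}.
\]
By linear interpolation, one layer with a unit $\sigma(z-z')$ for each code $z'$ computes all the $c_\nu$ exactly on the codes. Its neighboring layers have bounded width, so it costs $O(2^{ab})$ parameters.

It remains to multiply. For $|v|\le C'$ and a digit $\xi$, we have $\xi v=\sigma\bigl(v+C'(2\xi-1)\bigr)-C'\xi$. Reading $\lceil b\beta\rceil$ digits of a coordinate $u_i$, a network of bounded width and depth $O(b)$ therefore computes $\sum_j2^{-j}\xi_jv$. This number lies in $[-C',C']$ and is within $C'2^{-b\beta}$ of $u_iv$. Starting from $v=c_\nu(E(u))$, fewer than $\beta$ such multiplications give each term of the polynomial to within $O(2^{-b\beta})$. The number of terms is bounded, and adding them completes the construction. \qed

\subsection{Proof of Theorem~\ref{thm:recon}}\label{app:recon}

Apply Lemma~\ref{lem:digits}(a) to $Y$ with $b=\lceil\log_2M\rceil$, and pad the code with $m-1$ zeros that the decoder ignores. For large $\alpha$, this gives a nonrandom pair $(D_0,E_0)\in\cD\times\cE$ with $\cL(D_0,E_0)\lesssim1/M$.

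Networks of depth at most $L$ and size at most $S$ have at most $S^L$ architectures. By Lemma~\ref{lem:patterns}, they have pattern exponent $O(SL\log S)$. For $\cN_n(a,k,\theta)$ this gives
\begin{equation}\label{eq:V}
V\lesssim n^{\theta/(2+\theta)}\log^3n,
\qquad\text{so that}\qquad
\sqrt{V\log n/n}\lesssim\rho_n(\theta).
\end{equation}

Consider the maps $F(y)=\bigl(\|y-D\circ E(y)\|_1/(2q),\,0\bigr)\in[0,1]^2$ with $(D,E)\in\cD\times\cE$. Since $z=\sigma(z)-\sigma(-z)$ and $|z|=\sigma(z)+\sigma(-z)$, the first coordinate is a ReLU network with skip connections. It is obtained from $D$ and $E$ by adding a fixed number of layers and parameters. Thus \eqref{eq:V} holds for this class with $(M,\kappa)$ in place of $(n,\theta)$. By Lemma~\ref{lem:uniform} with $k=2$ and all $M$ responses,
\[
\Delta_0=\sup_FW_1\bigl(\hProb_{F(Y)},\Prob_{F(Y)}\bigr)
\qquad\text{satisfies}\qquad
\E\Delta_0\lesssim\rho_M(\kappa).
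\]
The means of two laws differ by at most their $W_1$ distance, and $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt q\,\|\cdot\|_2$. Hence
\[
\cL(\hD,\hE)\le\sqrt q\,\hL(\hD,\hE)+2q\Delta_0\le\sqrt q\,\hL(D_0,E_0)+2q\Delta_0.
\]
Taking expectations gives $\E\,\cL(\hD,\hE)\lesssim1/M+\rho_M(\kappa)\lesssim\rho_M(\kappa)$. \qed

\subsection{Proof of Theorem~\ref{thm:match} and Corollary~\ref{cor:main}}

On the $n$ paired observations, define
\[
\Delta=\sup_{H\in\cH}W_1\bigl(\hProb_{X,H(X,\eta)},\Prob_{X,H(X,\eta)}\bigr)
+\sup_{E\in\cE}W_1\bigl(\hProb_{X,E(Y)},\Prob_{X,E(Y)}\bigr).
\]
Adjoining the fixed coordinates $x$ does not change a pattern exponent. Since $M\asymp n$, Lemma~\ref{lem:uniform} with $k=p+m$ and \eqref{eq:V} give
\[
\E\Delta\lesssim n^{-1/(p+m)}\log n+\rho_n(\theta_h)+\rho_n(\kappa)\lesssim\rho_n(\gamma).
\]

Fix a sample with $\cL(\hD,\hE)<\delta$. Apply Lemma~\ref{lem:digits}(b) to $H^*$ and $U=(X,\eta)$, with $b=\lceil(\log_2n)/(2\beta_h+p+d)\rceil$. The resulting network $H_0$ has depth $O(\log n)$ and size $O(n^{\theta_h/(2+\theta_h)})$, so it lies in $\cH$ for large $\alpha$. Its error is
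\[
\epsilon=\E_{X,\eta}\|H_0(X,\eta)-H^*(X,\eta)\|_2\lesssim n^{-1/(2+\theta_h)}\lesssim\rho_n(\gamma).
\]
For either choice of $T$, the map $(x,z)\mapsto(x,T(z))$ is $K$-Lipschitz. By \eqref{eq:basic} and the triangle inequality,
\[
R_{\hD}\le KR_T\quad\text{and}\quad|R_T-\hR_T|\le K\Delta\quad\text{on }\cH,
\qquad R_T(H_0)\le K\epsilon.
\]
Since $\hH$ minimizes $\hR_T$,
\[
R_{\hD}(\hH)\le KR_T(\hH)\le K\bigl(R_T(H_0)+2K\Delta\bigr)\le K^2(\epsilon+2\Delta).
\]
On the remaining samples, $R_{\hD}(\hH)\le2\sqrt q\le2\sqrt q\,\cL(\hD,\hE)/\delta$. Thus, on every sample,
\[
R_{\hD}(\hH)\lesssim\rho_n(\gamma)+\Delta+\cL(\hD,\hE).
\]
Take expectations and use Theorem~\ref{thm:recon}, noting that $\rho_M(\kappa)\lesssim\rho_n(\gamma)$. This proves Theorem~\ref{thm:match}.

Finally, the triangle inequality and \eqref{eq:basic} give
\[
W_1\bigl(\Prob_{X,\hD\circ\hH(X,\eta)},\ \Prob_{X,Y}\bigr)\le R_{\hD}(\hH)+\cL(\hD,\hE).
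\]
Adding the bounds of the two theorems proves Corollary~\ref{cor:main}. \qed

\section{Supporting Results}\label{app:support}

\begin{lemma}[Kantorovich--Rubinstein Duality]\label{lem:KR}
\textup{\citep[Remark~6.5]{Villani}}
For probability laws $\mu,\nu$ on a compact subset of $\R^k$, the distance $W_1(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over all 1-Lipschitz functions $f$.
\end{lemma}

\begin{lemma}[Vapnik--Chervonenkis Inequality]\label{lem:VC}
\textup{\citep[Theorem~3.1]{DL}}
Suppose that a class of sets $\cA$ cuts at most $\Pi$ distinct subsets out of any $n$ points. For a sample of $n$ independent copies of $U$,
\[
\E\sup_{A\in\cA}\bigl|\hProb_U(A)-\Prob_U(A)\bigr|\le4\sqrt{\log(2\Pi)/n}.
\]
\end{lemma}

\begin{lemma}[Patterns of ReLU Networks]\label{lem:patterns}
\textup{\citep{BHLM,Sauer}}
Fix a real-valued ReLU architecture with $S\ge2$ parameters and $L$ layers, in which a unit may receive input from any earlier layer. The functions $f$ that it computes form a class of pseudo-dimension at most $cSL\log S$, where $c$ is universal. Consequently, for any $r$ inputs $u_i$ and reals $t_i$, the vector $(\one\{f(u_i)>t_i\})_{i\le r}$ takes at most $(r+1)^{cSL\log S}$ values.
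\end{lemma}

\end{document}
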